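# Realization Theorems for Learned Koopman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods learn a Koopman operator by searching among all bounded operators on a reproducing kernel Hilbert space, although most of these operators belong to no dynamical system. This work determines the cost of that relaxation. For $n$ snapshots, we compare the least norm of a linear operator that fits the data with the least Koopman norm of a system, possibly stochastic, that fits them. In dimension $d\ge3$, the worst-case ratio grows faster than $n^{1/2-1/(d-1)}$ for every continuous kernel that separates states, and this exponent is optimal. In dimension two, the ratio always exceeds one, but it is bounded for sufficiently rough Matérn kernels. The relaxation is exact for deterministic systems if and only if the state space is an interval and the kernel is Brownian in a suitable coordinate. In that case, we obtain a representer theorem for the dynamics itself. Finally, we discuss the consequences for learning with a stability constraint.

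## I. Introduction

The Koopman operator describes a nonlinear system through the linear evolution of its observables [1]. When the observables form a reproducing kernel Hilbert space (RKHS), estimating this operator becomes a convex problem, for which there are efficient algorithms and error bounds [2]–[4]. Khosravi [5] formulated the problem over all bounded operators on the space, used the operator norm both as a regularizer and as a stability constraint, and reduced the problem exactly to finite dimensions.

Convexity comes from an earlier step, in which the set of Koopman operators is replaced by the set of all linear operators. A small learned norm then describes the dynamics only if some system explains the same data with a comparable norm. Several methods restore part of the lost structure by imposing positivity or multiplicativity on a finite matrix [6], [7]. It is also known that the Gaussian kernel and related analytic kernels admit only affine deterministic dynamics [8], [9], whereas Sobolev kernels admit a large class of maps [4]. The systems that act boundedly on a given RKHS are characterized by a kernel inequality in [10]. These works concern a given kernel or a given system, and they do not say whether a good choice of kernel can make the relaxation harmless. That question is an extension problem, analogous to those of Kirszbraun for Lipschitz maps [11] and of Nevanlinna and Pick for multipliers [12].

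We show that the answer is governed by the dimension of the state space. First, we prove that from dimension three on, the loss is unbounded for every kernel, even when stochastic systems are allowed. The proof uses the smoothing property of the Radon transform [13], which also rules out certain Besicovitch sets [14]. Next, we identify the kernels without loss. For stochastic systems, these come from resistance forms in the sense of Kigami [15], and we show that they exist only in dimension at most one. A related condition on interpolation weights, with one-dimensional examples, appears in [16]. For deterministic systems, only the Brownian kernel remains. The construction in this case is close to Thurston's theory of elastic graphs [17]. We then construct a positive Whitney extension operator, which shows that the lower bound has the optimal exponent. Whitney's method is described in [18], and bounded linear Sobolev extension without positivity is studied in [19].

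## II. Notation and Preliminaries

The bounded operators on a Hilbert space $\mathcal H$ are denoted by $\mathcal L(\mathcal H)$, and $(v\otimes u)g=\langle u,g\rangle v$. We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ independent of the data, and $a\asymp b$ when also $b\lesssim a$. The covering dimension is denoted by $\dim$, so that $\dim[0,1]^d=d$. The following assumption holds throughout.

**Assumption 1.** The state space $\mathcal X$ is a compact metric space with more than one point. The real kernel $\mathsf h$ is continuous and positive semidefinite, and its feature map $\phi(x)=\mathsf h(x,\cdot)\in\mathcal H_{\mathsf h}$ is injective.

Set $\mathsf R(x,y)=\|\phi(x)-\phi(y)\|^2$ and $D=\max\sqrt{\mathsf R}$. We equip $\mathcal F=\mathcal H_{\mathsf h}+\mathbb R$ with the Hilbert seminorm
$$\|g\|=\min\{\|g-c\|_{\mathcal H_{\mathsf h}}: c\in\mathbb R,\ g-c\in\mathcal H_{\mathsf h}\}.$$
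Observables are measured in this seminorm, and feature vectors in the norm of $\mathcal H_{\mathsf h}$. Every signed measure $\mu$ of total mass zero satisfies
$$\Big|\int g\,d\mu\Big|\le\|g\|\,\Big\|\int\phi\,d\mu\Big\|. \tag{1}$$
For a function $v$ on a finite set $S\subset\mathcal X$, its extension in $\mathcal F$ of least seminorm is denoted by $I_Sv$, when an extension exists. It is unique, and it is orthogonal to all functions that vanish on $S$.

We also use Maurey's sampling argument [20]. If $\pi$ is a probability measure carried by a closed set, then for each $m$ that set contains points $a_1,\dots,a_m$, possibly repeated, with
$$\Big\|\frac1m\sum_{i=1}^m\phi(a_i)-\int\phi\,d\pi\Big\|\le\frac D{\sqrt m}. \tag{2}$$
Indeed, independent samples from $\pi$ satisfy this bound in mean square.

## III. Dynamical Systems and the Realization Gap

As in the treatment of stability in [5], the kernel is centered at an equilibrium $x_{\rm eq}$:
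$$\mathsf k(x,y)=\langle\phi(x)-\phi(x_{\rm eq}),\,\phi(y)-\phi(x_{\rm eq})\rangle .$$
Its RKHS is $\mathcal H=\{g\in\mathcal F:g(x_{\rm eq})=0\}$, with norm $\|\cdot\|$. We write $\mathsf k_x=\mathsf k(x,\cdot)$.

**Definition 1.** The Koopman operator of a map $f:\mathcal X\to\mathcal X$ is $K_fg=g\circ f$. The Koopman operator of a stochastic system with transition probabilities $P$ is $(K_Pg)(x)=\int g(y)P(x,dy)$.

A *data set with $n$ snapshots* consists of pairs $(x_i,y_i)$, $i=0,\dots,n$, with distinct states $x_i$ and with $x_0=y_0=x_{\rm eq}$. The equilibrium is thus part of the data. An operator $K\in\mathcal L(\mathcal H)$ is *consistent* if
$$(Kg)(x_i)=g(y_i),\qquad g\in\mathcal H,\quad i=0,\dots,n.$$
Let
$$\gamma_{\rm lin}\le\gamma_{\rm sto}\le\gamma_{\rm det}$$
be the infima of $\|K\|$ over all consistent operators, over those of the form $K_P$, and over those of the form $K_f$, respectively.

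The first of these problems is the noise-free counterpart of the learning problem in [5, Theorem 1]. Consistency means that $K^*\mathsf k_{x_i}=\mathsf k_{y_i}$. Hence $\gamma_{\rm lin}^2$ is the least $c\ge0$ with $G\preceq cV$, where $V=[\mathsf k(x_i,x_j)]_{i,j=1}^n$ and $G=[\mathsf k(y_i,y_j)]_{i,j=1}^n$. When it is finite, it is attained by letting $K^*$ vanish on the orthogonal complement of the $\mathsf k_{x_i}$. With $S=\{x_0,\dots,x_n\}$, this gives
$$\hat K=\sum_{i,j}a_{ij}\,\mathsf k_{x_i}\otimes\mathsf k_{y_j},\qquad \hat Kg=I_S\big[x_i\mapsto g(y_i)\big], \tag{3}$$
which is the estimate of kernel extended dynamic mode decomposition (kernel EDMD).

**Definition 2 (Realization gap).** The number $\Lambda_n\in[1,\infty]$ is the supremum of $\gamma_{\rm sto}/\gamma_{\rm lin}$ over all data sets with at most $n$ snapshots and $0<\gamma_{\rm lin}<\infty$. We set $\Lambda_\infty=\sup_n\Lambda_n$.

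Since $\gamma_{\rm det}\ge\gamma_{\rm sto}$, lower bounds on the gap apply to deterministic systems as well. The main result is the following.

**Theorem 1.** *Let $\mathcal X=[0,1]^d$.*

*(i) If $d\ge3$, then every kernel satisfies*
$$\lim_{n\to\infty}\frac{\Lambda_n}{n^{\frac12-\frac1{d-1}}}=\infty .$$
*For each $\varepsilon>0$, some Matérn kernel satisfies $\Lambda_n\lesssim n^{\frac12-\frac1{d-1}+\varepsilon}$.*

*(ii) If $d=2$, then every kernel has $\Lambda_\infty>1$, and some Matérn kernels have $\Lambda_\infty<\infty$.*

*(iii) The equality $\gamma_{\rm det}=\gamma_{\rm lin}$ holds for all data sets if and only if $d=1$ and $\mathsf R(x,y)=|\tau(x)-\tau(y)|$ for a continuous, strictly monotone function $\tau$.*

Theorem 1 follows from Theorems 4, 5, 6 and 8 below. The lower bounds start from data whose successors take only two values.

**Lemma 2.** *Let $\Lambda_n<\infty$, and let $A,B\subset\mathcal X$ be disjoint and nonempty with $|A\cup B|\le n+1$. If $v\in\mathcal F$ equals $1$ on $A$ and $0$ on $B$, then there is $w\in\mathcal F$ with*
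$$w=v\ \text{ on }A\cup B,\qquad 0\le w\le2\ \text{ on }\mathcal X,\qquad \|w\|\le\Lambda_n\|v\|.$$

*Proof.* Take $x_{\rm eq}\in A$, let $p$ maximize $\mathsf k(p,p)$, and set $g=\mathsf k_p/\mathsf k(p,p)$. Then $|g|\le1$, $g(p)=1$ and $\|g\|\|\mathsf k_p\|=1$.

Consider the data that send $A$ to $x_{\rm eq}$ and $B$ to $p$. The operator $(1-v)\otimes\mathsf k_p$ is consistent, so $0<\gamma_{\rm lin}\le\|v\|\|\mathsf k_p\|$. For each $\varepsilon>0$, there is therefore a consistent $K_P$ with $\|K_Pg\|\le(\Lambda_n+\varepsilon)\|v\|$. Moreover, $|K_Pg|\le1$. Weak convergence in $\mathcal H$ implies pointwise convergence, so we may take $w=1-w'$, where $w'$ is a weak limit point of $K_Pg$ as $\varepsilon\to0$. ∎

## IV. The Realization Gap of an Arbitrary Kernel

The feature map may be very rough. The next lemma shows that its averages over the level sets of a suitable observable nevertheless have $(d-1)/2$ derivatives.

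**Lemma 3.** *Let $\dim\mathcal X\ge d\ge2$ and $\kappa=(d-1)/2$. There exist $u\in\mathcal F$, probability measures $\pi_t$ carried by $\{u=t\}$ for $|t|\le\frac12$, and a function $\psi$ of Sobolev class $H^\kappa(\mathbb R;\mathcal H_{\mathsf h})$ such that*
$$\psi(t)=\int\phi\,d\pi_t\qquad\text{for every }|t|\le\tfrac12 .$$

*Proof.* Let $\Pi_m$ be the projection onto the first $m$ vectors of an orthonormal basis of $\mathcal H_{\mathsf h}$. The maps $\Pi_m\phi$ converge uniformly to the embedding $\phi$, so the diameters of their fibers tend uniformly to zero. By Alexandroff's theorem on $\varepsilon$-maps [21], $\dim\Pi_m\phi(\mathcal X)\ge d$ for some $m$.

Nöbeling's projection theorem [22] states that a compact subset of $\mathbb R^m$ of dimension at least $d$ has a projection onto $d$ coordinates with nonempty interior. After a translation and a dilation, we obtain $U=(u_1,\dots,u_d)\in\mathcal F^d$ whose range contains the closed unit ball $\mathbb B\subset\mathbb R^d$. As $U$ is a continuous map on a compact metric space, there is a Borel map $\sigma:\mathbb B\to\mathcal X$ with $U\circ\sigma=\mathrm{id}$.

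Let $F=\phi\circ\sigma$ on $\mathbb B$ and $F=0$ elsewhere. For a unit vector $\theta$, let $M_\theta(t)$ be the integral of $F$ over the hyperplane $\{z:\theta\cdot z=t\}$. Fubini's theorem gives $\widehat{M_\theta}(\zeta)=\widehat F(\zeta\theta)$. By polar coordinates and Plancherel's theorem,
$$\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\zeta|^{d-1}\|\widehat{M_\theta}(\zeta)\|^2\,d\zeta\,d\theta=2\int_{\mathbb R^d}\|\widehat F\|^2<\infty .$$
Thus $M_\theta\in H^\kappa$ for some $\theta$.

Set $u=\theta\cdot U$, and let $\pi_t$ be the image under $\sigma$ of the uniform distribution on $\mathbb B\cap\{\theta\cdot z=t\}$. The volume $b(t)$ of this section is smooth and positive on $(-1,1)$. We take $\psi=\chi M_\theta/b$, where $\chi\in C_c^\infty(-1,1)$ equals one on $[-\frac12,\frac12]$. ∎

We exploit this smoothness through a difference operator that puts most of its weight on two nodes. Fix an integer $q\ge2$, and let $L_0,\dots,L_{q-1}$ be the Lagrange polynomials for the nodes $0,\dots,q-1$. Choose an integer $N$ so large that the numbers $c_j=L_j(1/N)-L_j(0)$ satisfy $\sum_j|c_j|\le\frac14$. Define
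$$\mathcal D_\delta\psi(t)=\psi(t+\delta)-\psi(t)-\sum_{j=0}^{q-1}c_j\,\psi(t+jN\delta). \tag{4}$$
This operator annihilates polynomials of degree less than $q$. In particular, $\sum_jc_j=0$, and its Fourier symbol is $O(\min\{1,|\delta\zeta|^q\})$.

**Theorem 4.** *If $\dim\mathcal X\ge d\ge3$, then $\Lambda_n/n^{\frac12-\frac1{d-1}}\to\infty$.*

*Proof.* We may assume that all $\Lambda_n$ are finite. Take $u,\pi_t,\psi$ from Lemma 3, and take $q>\kappa$. Plancherel's theorem and dominated convergence give $\|\mathcal D_\delta\psi\|_{L^2}=o(\delta^\kappa)$. For small $\delta$, we can therefore choose $t=t(\delta)\in[-\frac14,0]$ with $\|\mathcal D_\delta\psi(t)\|=o(\delta^\kappa)$.

Let $m=\lfloor n/2\rfloor$. Apply (2) to $\pi_{t+\delta}$ and $\pi_t$. This gives empirical measures $\hat\pi_A$ and $\hat\pi_B$, with supports $A\subset\{u=t+\delta\}$ and $B\subset\{u=t\}$. Lemma 2 applies to $v=(u-t)/\delta$ and gives a function $w$. The measure
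$$\mu=\hat\pi_A-\hat\pi_B-\sum_jc_j\pi_{t+jN\delta}$$
has mass zero, and $\int w\,d\mu\ge1-2\sum_j|c_j|\ge\frac12$. By (1),
$$\frac12\le\Lambda_n\frac{\|u\|}\delta\Big(o(\delta^\kappa)+\frac{2D}{\sqrt m}\Big). \tag{5}$$
Set $\delta=Tn^{-1/(2\kappa)}$ with $T$ fixed. Then (5) yields
$$\limsup_{n\to\infty}\frac{n^{\frac12-\frac1{2\kappa}}}{\Lambda_n}\le\frac{4\sqrt2\,D\|u\|}{T}.$$
Since $T$ is arbitrary and $2\kappa=d-1$, the claim follows. ∎

**Remark 1.** The argument tests consistency on the single observable $g$ of Lemma 2. It also tolerates errors of size $\frac18$ in each value $(K_Pg)(x_i)$, which only replace $\frac12$ by $\frac14$ in (5). The obstruction thus persists for approximate fitting with a finite dictionary that contains $g$.

**Remark 2.** If $\mathcal H_{\mathsf h}$ contains the constants, the same bound holds on $\mathcal H_{\mathsf h}$ without centering. Choose $g\in\mathcal H_{\mathsf h}$ with maximum $g(p)=1$ and minimum $g(p')=0$, and send $A$ to $p$ and $B$ to $p'$. The operator $v\otimes\phi(p)+(1-v)\otimes\phi(p')$ is consistent and has norm $O(1/\delta)$. The proof then applies to $w=K_Pg$.

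**Remark 3.** The Hilbert structure is essential. Let $\mathcal X\subset\mathbb R^d$ be convex, and use Lipschitz observables vanishing at $x_{\rm eq}$. Every consistent operator then has norm at least $\max_{i\ne j}|y_i-y_j|/|x_i-x_j|$. Kirszbraun's theorem [11], followed by projection onto $\mathcal X$, gives a map that attains this bound in every dimension.

## V. Kernels with Exact Realization

### A. Realization by Stochastic Systems

Call a finite set $S$ *free* if its feature vectors are affinely independent. In this case, every function on $S$ can be interpolated, and
$$I_Sv=\sum_{a\in S}v(a)\,\ell_a^S,\qquad\sum_{a\in S}\ell^S_a=1,$$
where the $\ell_a^S$ are the cardinal functions. With $c^S_{ab}=-\langle\ell_a^S,\ell_b^S\rangle$, we have
$$\mathcal E_S(v):=\|I_Sv\|^2=\sum_{\{a,b\}\subset S}c^S_{ab}\,\big(v(a)-v(b)\big)^2. \tag{6}$$
Minimizing over the value at $a$ gives
$$\ell_b^{S\setminus\{a\}}(a)=\frac{c^S_{ab}}{c^S_a},\qquad c_a^S:=\sum_{b\ne a}c^S_{ab}=\|\ell_a^S\|^2>0. \tag{7}$$

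**Theorem 5.** *We have $\Lambda_\infty=1$ if and only if every finite set is free and all cardinal functions are nonnegative. In this case, all $c^S_{ab}$ are nonnegative, the estimate (3) is the Koopman operator of a stochastic system, and $\dim\mathcal X\le1$.*

*Proof.* If the stated condition holds, then $\hat K=K_P$ for $P(x,\cdot)=\sum_i\ell^S_{x_i}(x)\delta_{y_i}$. Hence $\Lambda_\infty=1$.

Conversely, let $\Lambda_\infty=1$, and let $S$ be free with $|S|\ge2$. Apply Lemma 2 with $A=\{a\}$, $B=S\setminus\{a\}$ and $v=\ell^S_a$. Uniqueness of the minimal interpolant gives $w=\ell_a^S$, so $\ell^S_a\ge0$. Two-point sets are free, and for them this inequality reads
$$\langle\phi(a)-\phi(z),\phi(b)-\phi(z)\rangle\ge0,\qquad a,b,z\in\mathcal X.$$
Suppose that $S$ is free, that $z\notin S$, and that $\phi(z)$ lies in the affine hull of $\phi(S)$. Its affine coordinates are the nonnegative numbers $\ell_a^S(z)$. Therefore
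$$0=\Big\|\sum_a\ell_a^S(z)\big(\phi(a)-\phi(z)\big)\Big\|^2\ge\sum_a\ell_a^S(z)^2\,\mathsf R(a,z)>0,$$
which is impossible. By induction, all finite sets are free, and (7) gives $c^S_{ab}\ge0$.

Finally, suppose that also $\dim\mathcal X\ge2$. Lemma 3 gives $\psi\in H^{1/2}$, so $\delta^{-1}\|\psi(\cdot+\delta)-\psi\|_{L^2}^2\to0$. Let $\delta=1/(4J)$ and $t_j=t_0+j\delta$. Averaging over $t_0\in[0,\delta]$, we can choose $t_0$ so that
$$\sum_{j=1}^J\|\psi(t_j)-\psi(t_{j-1})\|^2=o(1)\qquad(J\to\infty).$$
By (2), this remains true after replacing each $\pi_{t_j}$ by a suitable finitely supported measure $\hat\pi_j$ on the same level set.

Let $S$ be the union of these supports, and set $v_j=\min\{(u-t_{j-1})_+,\delta\}$ on $S$. Since $\sum_j|v_j(a)-v_j(b)|\le|u(a)-u(b)|$ and $c^S_{ab}\ge0$, formula (6) gives $\sum_j\mathcal E_S(v_j)\le\mathcal E_S(u)\le\|u\|^2$. Now (1) and the Cauchy–Schwarz inequality give the contradiction
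$$\frac14=\sum_{j=1}^J\int v_j\,d(\hat\pi_j-\hat\pi_{j-1})\le\|u\|\cdot o(1).\qquad∎$$

### B. Realization by Deterministic Systems

**Theorem 6.** *Let $\mathcal X$ be path-connected. Then $\gamma_{\rm det}=\gamma_{\rm lin}$ for all data sets if and only if there is a homeomorphism $\tau:\mathcal X\to[0,L]$ with $\mathsf R(x,y)=|\tau(x)-\tau(y)|$. In this case, $\gamma_{\rm det}$ is attained by a map that is piecewise linear in the coordinate $\tau$.*

*Proof.* Necessity is proved in Appendix A. For sufficiency, we work in the coordinate $\tau$. The centered kernel is then the covariance of Brownian motion pinned at $x_{\rm eq}$, so $\mathcal F=H^1(0,L)$ and $\|g\|^2=\int(g')^2$.

Relabel the pairs, including the equilibrium, so that $x_0<\dots<x_n$. Let $\Delta_i=x_i-x_{i-1}$, and let $J_i$ be the interval between $y_{i-1}$ and $y_i$. The operator $I_S$ is linear interpolation, extended by constants outside $[x_0,x_n]$. Hence
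$$\|\hat Kg\|^2=\sum_{i=1}^n\frac1{\Delta_i}\Big(\int_{J_i}g'\Big)^2=\langle g',Wg'\rangle_{L^2},\qquad W=\sum_{i=1}^n\frac{\mathbf 1_{J_i}\otimes\mathbf 1_{J_i}}{\Delta_i},$$
and $\gamma_{\rm lin}^2=\|W\|$.

The points $y_i$ divide $[0,L]$ into intervals. In the basis of their normalized indicators, $W$ is a symmetric matrix with nonnegative entries. The Perron–Frobenius theorem, applied to each irreducible block, gives a step function $\omega>0$ with $W\omega\le\gamma_{\rm lin}^2\,\omega$. Set
$$\Omega(y)=\int_0^y\omega,\qquad f=\Omega^{-1}\circ I_S\big[x_i\mapsto\Omega(y_i)\big]. \tag{8}$$
This map is piecewise linear and fits the data. It sends $[x_{i-1},x_i]$ monotonically onto $J_i$, with $|f'|=\big(\int_{J_i}\omega\big)/(\Delta_i\,\omega\circ f)$. A change of variables gives
$$\|g\circ f\|^2=\sum_{i=1}^n\int_{J_i}g'(y)^2\,\frac{\int_{J_i}\omega}{\Delta_i\,\omega(y)}\,dy=\int_0^L(g')^2\,\frac{W\omega}{\omega}\le\gamma_{\rm lin}^2\|g\|^2 .\qquad∎$$

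**Corollary 7 (Representer theorem for the dynamics).** *Let $\mathsf h(x,y)=\min\{x,y\}$ on $[0,L]$, let $E:[0,L]^n\to\mathbb R$ be a continuous loss, and let $\lambda>0$. For distinct states $x_1,\dots,x_n\ne x_{\rm eq}$,*
$$\min_{f:\,f(x_{\rm eq})=x_{\rm eq}}\Big\{E\big(f(x_1),\dots,f(x_n)\big)+\lambda\|K_f\|^2\Big\}=\min_{y\in[0,L]^n}\Big\{E(y)+\lambda\,\lambda_{\max}\big(V^{-1}G(y)\big)\Big\},$$
*and the left-hand problem has a solution of the form (8).*

*Proof.* Fix $y_i=f(x_i)$ and apply Theorem 6. The remaining objective is continuous on a compact set. ∎

## VI. Cases of Interest

In this section, $\mathcal X=[0,1]^d$ and $\mathcal H_{\mathsf h}=H^s(\mathcal X)$ with equivalent norms, where $s=\nu+d/2$ and $\nu>0$. This covers the Matérn kernel with parameter $\nu$ and the Wendland kernels. The first coordinate of $x$ is denoted by $x^{(1)}$, and the first unit vector by $e_1$.

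### A. Realization with Matérn Kernels

**Theorem 8.** *The gap $\Lambda_\infty$ is finite if and only if $s<3/2$. If $s>3/2$ and $\nu<1$, then*
$$\Lambda_n\asymp n^{\frac12-\frac{1-\nu}{d-1}}.$$
*If $\nu\ge1$, then $\Lambda_1=\infty$.*

*Proof.* The upper bounds are proved in Appendix B. For the lower bounds, take $q>s$ in (4), and let $\mathcal D_\delta$ act in the first coordinate. Every $\delta$-separated set $B$ satisfies
$$\sum_{b\in B}|\mathcal D_\delta w(b)|^2\lesssim\delta^{2\nu}\int_{\mathbb R^d}|\xi|^{2s}|\hat w(\xi)|^2d\xi,\qquad w\in H^s(\mathbb R^d). \tag{9}$$
To see this, rescale to $\delta=1$. The local Sobolev embedding bounds the left side by a multiple of $\|\mathcal D_1w\|_{H^s}^2$, and the symbol of $\mathcal D_1$ is $O(\min\{1,|\xi|^q\})$.

For small $\delta$, let $B\subset\{x^{(1)}=\frac12\}$ be a $\delta$-separated set of $m$ states, and let $A=B+\delta e_1$. Let $v$ equal $1$ on $A$ and $0$ on $B$. The function $w$ of Lemma 2 satisfies $\mathcal D_\delta w\ge\frac12$ on $B$. Subtracting a constant, extending to $\mathbb R^d$ and applying (9), we get
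$$\Lambda_{2m-1}\,\|v\|\gtrsim\sqrt m\,\delta^{-\nu}. \tag{10}$$

If $s>3/2$ and $\nu<1$, then $d\ge2$. The choices $v=(x^{(1)}-\frac12)/\delta$ and $m\asymp\delta^{-(d-1)}$ give the stated lower bound.

If $\nu\ge1$, take $m=1$. The functional $g\mapsto g(b+\delta e_1)-g(b)$ on $H^s(\mathbb R^d)$ has squared norm proportional to
$$Z(\delta)=\int_{\mathbb R^d}|e^{i\delta\xi_1}-1|^2(1+|\xi|^2)^{-s}d\xi . \tag{11}$$
By Fatou's lemma, $\liminf_{\delta\to0} Z(\delta)/\delta^2$ is positive, and it is infinite when $\nu=1$. We can therefore choose $\|v\|\lesssim Z(\delta)^{-1/2}=o(\delta^{-\nu})$, and (10) gives $\Lambda_1=\infty$.

The remaining case is $d=2$, $\nu=\frac12$. Take $v$ to be the function of $x^{(1)}$ just obtained for $d=1$, $\nu=1$. Both cases have $s=3/2$, so $\|v\|=o(1/\delta)$. With $m\asymp1/\delta$, inequality (10) gives $\Lambda_\infty=\infty$. ∎

**Remark 4.** The threshold $s=3/2$ is also the one at which $g\mapsto|g|$ ceases to be bounded on $H^s$ [23]. The upper bounds require more than truncation, because all observables must be treated by a single positive linear operator.

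### B. Realization under a Stability Constraint

By [5, Theorem 13], the bound $\|K_f\|<1$ implies global exponential stability under mild conditions on $\mathcal H$. The next theorem shows that a learned operator can satisfy this bound with an arbitrary margin while no system that fits the data satisfies it.

**Theorem 9.** *Let $s>3/2$ and $x_{\rm eq}=0$. For every $\varepsilon>0$, there is a data set with $\gamma_{\rm lin}\le\varepsilon$ and $\gamma_{\rm sto}\ge1/\varepsilon$.*

*Proof.* Let $\pi_t$ be the uniform distribution on $\{x^{(1)}=t\}$. Averaging over these slices maps $H^s(\mathcal X)$ boundedly into $H^s(0,1)$. The latter embeds in $C^{1,\alpha-1}[0,1]$ for some $\alpha\in(1,2)$. Hence the second differences of $t\mapsto\int\phi\,d\pi_t$ with step $\delta$ are $O(\delta^\alpha)$. By (2), there are probability measures $\hat\pi_A,\hat\pi_B$ on finite sets $A\subset\{x^{(1)}=\frac12+\delta\}$ and $B\subset\{x^{(1)}=\frac12\}$ such that
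$$\Big\|\int\phi\,d\mu\Big\|\lesssim\delta^\alpha,\qquad\mu=\hat\pi_A-2\hat\pi_B+\pi_{1/2-\delta}.$$

Send $B$ to $0$ and $A$ to $p=\eta e_1$, where $\eta$ is small, and set $\nu'=\min\{\nu,1\}$. From (11), $\|\mathsf k_p\|\lesssim\eta^{\nu'}\log(1/\eta)$. For
$$v=\frac{x^{(1)}(x^{(1)}-\frac12)}{\delta(\frac12+\delta)},$$
the operator $v\otimes\mathsf k_p$ is consistent. Thus $\gamma_{\rm lin}\lesssim\delta^{-1}\eta^{\nu'}\log(1/\eta)$.

There is $g\in\mathcal H$ with $g\ge0$, $g(p)=1$ and $\|g\|\lesssim\eta^{-\nu'}$. We take $x^{(1)}/\eta$ if $\nu\ge1$, and a smooth bump of radius $\eta$ centered at $p$ otherwise. For any consistent $K_P$, the function $K_Pg$ is nonnegative, equals $1$ on $A$, and vanishes on $B$. Therefore
$$1\le\int K_Pg\,d\mu\lesssim\|K_P\|\,\eta^{-\nu'}\delta^\alpha .$$
Choose $\eta^{\nu'}=\delta^{(1+\alpha)/2}$ and let $\delta\to0$. ∎

## VII. Examples

**Example 1.** Take the Brownian kernel on $[0,1]$ and the data $0\mapsto0$, $\frac12\mapsto\frac13$, $1\mapsto\frac16$. On the intervals $[0,\frac16]$ and $[\frac16,\frac13]$,
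$$W=\frac13\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad\gamma_{\rm lin}^2=\frac{3+\sqrt5}6\approx0.873 .$$
The ordinary linear interpolant of the data has slopes $\frac23$ and $-\frac13$. Its Koopman norm equals one, so it violates the stability constraint. The map (8) has one additional knot, at $(3-\sqrt5)/4$, and slopes $\frac{3+\sqrt5}6$, $\frac{1+\sqrt5}6$ and $-\frac13$. It attains $\gamma_{\rm lin}<1$.

**Example 2.** The exponential kernel $e^{-|x-y|}$ has $\nu=\frac12$. Its gap is bounded for $d=1$, unbounded for $d=2$, and of order $n^{1/4}$ for $d=3$. The planar Matérn kernel with $\nu=\frac52$, which is used in [5], has $\Lambda_1=\infty$, and Theorem 9 applies to it.

## VIII. Conclusion

We measured what is lost when Koopman operators are replaced by arbitrary bounded operators on an RKHS. With the best kernel on a cube, nothing is lost in dimension one, and at most a constant factor is lost in dimension two. In dimension $d\ge3$, the loss is unbounded, with optimal growth exponent $\frac12-\frac1{d-1}$. These statements concern the worst case over data sets, and they do not conflict with convergence results for a fixed system under dense sampling. The upper bounds for $d\ge2$ use stochastic systems. We have not determined whether some planar kernel keeps $\gamma_{\rm det}/\gamma_{\rm lin}$ bounded.

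## Appendix

### A. Proof of Necessity in Theorem 6

The hypothesis implies $\Lambda_\infty=1$. By Theorem 5, formula (6) makes each finite set $S$ a connected electrical network, in which $a$ and $b$ are *neighbors* when $c^S_{ab}>0$. The least energy of a function with $v(a)-v(b)=1$ is $1/\mathsf R(a,b)$. Hence $\mathsf R$ is the effective resistance, and
$$c^S_{ab}\le\frac1{\mathsf R(a,b)}\le c^S_a. \tag{12}$$
Eliminating a vertex $z$ gives
$$c_{ab}^{S\setminus\{z\}}=c^S_{ab}+\frac{c^S_{za}c^S_{zb}}{c^S_z}. \tag{13}$$

**Step 1: a point can be inserted on every edge.** Let $p,p'$ be neighbors in a finite set $F$, and let $t\in(0,1)$. We claim that some $y\in\mathcal X$ has
$$\ell^F_p(y)=t,\qquad\ell^F_{p'}(y)=1-t.$$
By (7), the neighbors of $y$ in $F\cup\{y\}$ are then exactly $p$ and $p'$.

List the edges of $F$ as $(p_j,p_j')$, with conductances $c_j>0$ and $(p_1,p_1')=(p,p')$. Fix an equilibrium and distinct points $a_j\ne x_{\rm eq}$, one for each edge. For small $\rho>0$, take a nonconstant path $\Gamma$ starting at $a_1$ on which $\mathsf R(a_1,\cdot)\le\rho$. For sufficiently small $\eta\in(0,\rho)$, connectedness gives points $a_j'$ with
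$$\mathsf R(a_j,a_j')=\eta/c_j,\qquad a_1'\in\Gamma.$$
Consider the data $a_j\mapsto p_j$ and $a_j'\mapsto p_j'$. Let $S$ be the set of their states, including $x_{\rm eq}$. The constants below do not depend on $\rho$ or $\eta$.

By (12), the conductance between $a_j$ and $a_j'$ in $S$ is $c_j/\eta+O(1)$, and all other conductances are $O(1)$. Consequently,
$$\|\hat Kg\|^2=\eta^{-1}\mathcal E_F(g)+O(\|g\|^2).$$
Since $\mathcal E_F(g)\le\|g\|^2$, the hypothesis gives a map $f$ that fits the data and has $\|K_f\|^2\le\eta^{-1}+O(1)$.

For $g=\ell_b^F$ with $b\in F$, we have $\mathcal E_F(g)=\|g\|^2$. Orthogonality then gives
$$\|g\circ f-I_S(g\circ f)\|^2=\|g\circ f\|^2-\|I_S(g\circ f)\|^2=O(1).$$
The function $g\circ f-I_S(g\circ f)$ vanishes at $a_1$, so it is $O(\sqrt\rho)$ on $\Gamma$.

Choose $z\in\Gamma$ with $\ell^S_{a_1}(z)=t$. For $a\in S\setminus\{a_1,a_1'\}$, relations (7) and (12) give $\ell_a^S(z)\le\mathsf R(z,a_1)/\mathsf R(z,a)=O(\rho)$. It follows that
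$$\ell_b^F(f(z))=t\,\ell_b^F(p)+(1-t)\,\ell_b^F(p')+O(\sqrt\rho),\qquad b\in F.$$
Any limit point $y$ of $f(z)$ as $\rho\to0$ proves the claim.

**Step 2: no vertex has three neighbors.** Suppose that $a$ has neighbors $p_1,p_2,p_3$ in $F$. By (13), inserting a point on an edge leaves the other edges unchanged. Insert $y_1$ on $ap_1$, and then $y_2$ on $ap_2$. In $F'=F\cup\{y_1,y_2\}$, the vertex $a$ has $y_1,y_2,p_3$ among its neighbors, while $y_1$ and $y_2$ are not neighbors.

In $F'\setminus\{a\}$, the points $y_1,y_2$ are neighbors. Insert $z$ on that edge. Then $z\ne a$, because $a$ has a third neighbor in $F'$. We examine the network $F'\cup\{z\}$ using (13).

- Suppose that $a$ and $z$ are neighbors. Eliminating $a$ shows that all other neighbors of $a$ or $z$ lie in $\{y_1,y_2\}$. Eliminating $z$ instead then shows that $p_3$ is not a neighbor of $a$ in $F'$.
- Suppose that they are not neighbors. Then the neighbors of $z$ are $y_1$ and $y_2$. Eliminating $z$ makes these two points neighbors in $F'$.

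Both conclusions are false. Hence every finite network is a path or a cycle.

**Step 3: no three-point network is a cycle.** Suppose that $F_0$ is a triangle whose edge resistances sum to $L$. By (13), every finite set containing $F_0$ is a cycle with the same total resistance. Therefore
$$\mathsf R(x,y)=\chi(\vartheta(x,y)),\qquad\chi(t)=t(1-t/L),$$
where $\vartheta(x,y)\le L/2$ is the resistance of the shorter arc in any such cycle containing $x$ and $y$. Since $\chi$ is strictly increasing on $[0,L/2]$, the value $\vartheta(x,y)$ does not depend on the cycle, and $\vartheta$ is a metric.

Take distinct $x_{\rm eq},p\in F_0$. For small $\varepsilon$, two applications of Step 1 give points $x,z$ with
$$\vartheta(x_{\rm eq},x)=2\varepsilon,\qquad\vartheta(x_{\rm eq},z)=\vartheta(z,x)=\varepsilon.$$
The snapshot $x\mapsto p$ has $\gamma_{\rm lin}^2=\mathsf R(x_{\rm eq},p)/\chi(2\varepsilon)$. Choose a map $f$ that fits it with $\|K_f\|^2\le(1+\varepsilon)\gamma_{\rm lin}^2$. As $\mathsf R(f(a),f(b))\le\|K_f\|^2\,\mathsf R(a,b)$, we obtain
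$$\max\{\mathsf R(x_{\rm eq},f(z)),\,\mathsf R(f(z),p)\}\le\big(\tfrac12+o(1)\big)\mathsf R(x_{\rm eq},p).$$
By the triangle inequality for $\vartheta$, the left side is at least $\chi(\vartheta(x_{\rm eq},p)/2)$. This number exceeds $\frac12\mathsf R(x_{\rm eq},p)$ by strict concavity, which is a contradiction for small $\varepsilon$.

**Step 4: the coordinate.** Every three-point network is now a path. Among any three points, one value of $\mathsf R$ is therefore the sum of the other two. Let $p,p'$ attain $L=\max\mathsf R$, and set $\tau(x)=\mathsf R(p,x)$. Then $\mathsf R(x,p')=L-\tau(x)$.

Suppose that $\mathsf R(x,y)\ne|\tau(x)-\tau(y)|$. The triples $(p,x,y)$ and $(p',x,y)$ give
$$\mathsf R(x,y)=\tau(x)+\tau(y)=2L-\tau(x)-\tau(y),$$
so $\mathsf R(x,y)=L$. Then
$$\|\phi(x)+\phi(y)-\phi(p)-\phi(p')\|^2=2L-\mathsf R(x,y)-\mathsf R(p,p')=0 .$$
The four points are distinct, so this contradicts freeness. Thus $\mathsf R(x,y)=|\tau(x)-\tau(y)|$. The map $\tau$ is a continuous injection of a compact connected space, and hence a homeomorphism onto $[0,L]$. ∎

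### B. Proof of the Upper Bounds in Theorem 8

Let $0<\nu<1$ and $S=\{x_0,\dots,x_n\}$. We construct an operator
$$(\mathcal Pg)(x)=\sum_ip_i(x)\,g(x_i),\qquad p_i\ge0,\quad\sum_ip_i=1,\quad p_i(x_i)=1,$$
such that
$$\|\mathcal Pg\|_{H^s(\mathcal X)}\lesssim\Theta_n\|g\|_{H^s(\mathbb R^d)},\qquad\Theta_n=\sum_{j\ge0}2^{-j(1-\nu)}\min\{2^{j(d-1)},n\}^{1/2}. \tag{14}$$
This suffices. The system $P(x,\cdot)=\sum_ip_i(x)\delta_{y_i}$ has $K_P=\mathcal P\hat K$, and $\mathcal P$ fixes constants, so $\Lambda_n\lesssim\Theta_n$. Moreover, $\Theta_n\lesssim1$ if $s<3/2$, and $\Theta_n\lesssim n^{\frac12-\frac{1-\nu}{d-1}}$ if $s>3/2$.

**Step 1: atoms.** Fix an integer $q>\max\{s,1\}$. All dyadic cubes $T$ below have side $l_T\le1$. An *atom* on $T$ is a $C^q$ function $b_T$, supported in $3T$, with $|\partial^\alpha b_T|\le l_T^{-|\alpha|}$ for $|\alpha|\le q$. The atomic decomposition theorem [24, Theorem 13.8] states that
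$$\|g\|^2_{H^s(\mathbb R^d)}\asymp\inf\Big\{\sum_Tl_T^{-2\nu}\lambda_T^2:\ g=\sum_T\lambda_Tb_T\Big\}. \tag{15}$$
Since $\nu>0$, these series converge absolutely and uniformly.

Fix a nearly optimal decomposition of $g$, and set $g_r=\sum_{l_T=r}\lambda_Tb_T$ for dyadic $r\le1$. For a large constant $C_0=C_0(d)$, define
$$\beta_T=\sum_{r\le l_T}\max\{|\lambda_{T'}|:\ l_{T'}=r,\ \operatorname{dist}(T',T)\le C_0l_T\}.$$
The Cauchy–Schwarz inequality gives $\beta_T^2\lesssim\sum_{T'}(l_T/l_{T'})^\nu\lambda_{T'}^2$, where the sum runs over the same cubes $T'$. Each $T'$ occurs for boundedly many $T$ of each size. Summing a geometric series, we get
$$\sum_Tl_T^{-2\nu}\beta_T^2\lesssim\|g\|^2_{H^s}. \tag{16}$$

**Step 2: the operator.** Take a Whitney decomposition of $\mathbb R^d\setminus S$ [18, Chapter VI]. Its dyadic cubes satisfy $\operatorname{diam}Q\le\operatorname{dist}(Q,S)\le4\operatorname{diam}Q$. The associated partition of unity $\varphi_Q$ is supported in the cubes $Q^*=\frac98Q$, which have bounded overlap, and $|\partial^\alpha\varphi_Q|\lesssim l_Q^{-|\alpha|}$. We keep the cubes for which $Q^*$ meets $\mathcal X$. They have side at most one, and there are $O(n)$ of each size.

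Fix such a cube $Q$, with side $l$ and a nearest point $a=a_Q\in S$. Let $M=12\sqrt d$, so that $Q^*$ lies within distance $Ml/2$ of $a$. Say that $Q$ is *surrounded at scale $r$* if, for every unit vector $e$, there is $y\in S$ with
$$Ml\le|y-a|\le r,\qquad\langle y-a,e\rangle\ge\tfrac12|y-a| .$$
Let $\hat l_Q$ be the least dyadic $r\in[l,1]$ with this property. If there is none, set $\hat l_Q=1$.

To each vertex $z$ of $Q^*$, we assign a probability measure $\mu_z$ on $S$. If $Q$ is not surrounded at any of these scales, we take $\mu_z=\delta_a$. Otherwise, consider the directions $(y-a)/|y-a|$ with $y\in S$ and $Ml\le|y-a|\le\hat l_Q$. By the separation theorem, their convex hull contains the ball of radius $\frac12$. Hence
$$z-a=\sum_yt_y(y-a),\qquad t_y\ge0,\qquad\sum_yt_y|y-a|=2|z-a|\le Ml .$$
In particular, $\sum_yt_y\le1$. Let $\mu_z$ put mass $t_y$ at $y$ and the remaining mass at $a$. Its barycenter is $z$.

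Let $\omega_z\ge0$ be the multilinear interpolation weights on $Q^*$. Define
$$\mathcal P_Qg=\sum_z\omega_z\int g\,d\mu_z,\qquad\mathcal Pg=\sum_Q\varphi_Q\,\mathcal P_Qg\quad\text{on }\mathcal X\setminus S,$$
and set $\mathcal Pg=g$ on $S$. This operator has the required form. With $g^Q=\sum_{r\ge l_Q}g_r$, the following identity holds on all of $\mathcal X$:
$$\mathcal Pg-g=\sum_Q\varphi_Q\,(\mathcal P_Qg-g^Q)-\sum_T\lambda_Tb_T\sum_{Q:\,l_Q>l_T}\varphi_Q . \tag{17}$$
Each function $b_T\sum_{l_Q>l_T}\varphi_Q$ is a bounded multiple of an atom on $T$. By (15), the last sum has norm $O(\|g\|_{H^s})$.

**Step 3: the local error.** For dyadic $r\in[l,1]$, let $Q^r$ be the dyadic cube of side $r$ containing $Q$. We claim that $\varphi_Q(\mathcal P_Qg-g^Q)$ is an atom on $Q$ multiplied by $O(\epsilon_Q)$, where
$$\epsilon_Q=\sum_{l\le r\le1}\frac lr\,\min\Big\{1,\frac{\hat l_Q}r\Big\}\,\beta_{Q^r}. \tag{18}$$
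For $C_0$ large enough, the following bounds hold on the ball of radius $Mr$ about $a$:
$$|\partial^\alpha g_r|\lesssim r^{-|\alpha|}\beta_{Q^r}\quad(|\alpha|\le q),\qquad\sum_{r'\le r}|g_{r'}|\lesssim\beta_{Q^r}.$$

Multilinear interpolation reproduces affine functions. Subtracting a first-order Taylor polynomial from each $g_r$, we therefore get, on $Q^*$ and for $|\alpha|\le q$,
$$l^{|\alpha|}\Big|\partial^\alpha\Big(\sum_z\omega_z\,g^Q(z)-g^Q\Big)\Big|\lesssim\sum_{r\ge l}\frac{l^2}{r^2}\,\beta_{Q^r}\le\epsilon_Q.$$
It remains to show that $|\int g\,d\mu_z-g^Q(z)|\lesssim\epsilon_Q$ for each vertex $z$.

For $y$ in the support of $\mu_z$, let $\rho_y$ be the least dyadic number not smaller than $\max\{l,|y-a|\}$. Then
$$l\le\rho_y\le\hat l_Q,\qquad|y-z|\lesssim\rho_y,\qquad\int\rho_y\,d\mu_z(y)\lesssim l .$$
Scales $r>\hat l_Q$ occur only when $\mu_z$ has barycenter $z$. For these, Taylor's formula gives
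$$\Big|\int g_r\,d\mu_z-g_r(z)\Big|\lesssim\frac{\beta_{Q^r}}{r^2}\int|y-z|^2d\mu_z(y)\lesssim\frac{l\,\hat l_Q}{r^2}\,\beta_{Q^r}.$$
For the other scales, we use the gradient bound when $r\ge\rho_y$, and the bound on values when $r<\rho_y$. This gives
$$\Big|\sum_{r\le\hat l_Q}g_r(y)-\sum_{l\le r\le\hat l_Q}g_r(z)\Big|\lesssim\sum_{\rho_y\le r\le\hat l_Q}\frac{\rho_y}r\,\beta_{Q^r}\le\rho_y\sum_{l\le r\le\hat l_Q}\frac{\beta_{Q^r}}r .$$
Integration with respect to $\mu_z$ proves the claim.

**Step 4: counting cubes that are not surrounded.** We claim that a dyadic cube of side $\rho\ge l$ contains $O((\rho/l)^{d-1})$ Whitney cubes of side $l$ with $\hat l_Q\ge\rho$.

We may assume $\rho>l$. Each such cube has a unit vector $e_Q$ showing that it is not surrounded at scale $\rho/2$. A ball of radius $Ml$ contains $a_Q$ for only boundedly many cubes of side $l$. We can therefore split the cubes into boundedly many classes with two properties: within a class, the distances between the points $a_Q$ lie in $[Ml,\rho/2]$, and all $e_Q$ lie within $\frac14$ of one unit vector $e$.

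For two cubes in a class, the defining properties of $e_Q$ and $e_{Q'}$ give
$$|\langle a_Q-a_{Q'},e\rangle|\le\tfrac34|a_Q-a_{Q'}|.$$
The projections of the points $a_Q$ onto $e^\perp$ are thus $Ml/2$-separated and lie in a set of diameter at most $\rho/2$. This proves the claim.

Now let $T$ have side $r\ge l$. Among its Whitney cubes of side $l$, at most $O((r/\rho)^d(\rho/l)^{d-1})$ have $\min\{\hat l_Q,r\}=\rho$. Multiply by $(\rho/r)^2$ and sum over dyadic $\rho\le r$. Since there are also only $O(n)$ Whitney cubes of side $l$, we obtain
$$\sum_{Q\subset T,\ l_Q=l}\min\{1,\hat l_Q/r\}^2\lesssim\min\{(r/l)^{d-1},n\}. \tag{19}$$

**Step 5: summation.** Write $r=2^jl_Q$ in (18), and apply Minkowski's inequality in $j$. By (19) and (16),
$$\Big(\sum_Ql_Q^{-2\nu}\epsilon_Q^2\Big)^{1/2}\lesssim\Theta_n\Big(\sum_Tl_T^{-2\nu}\beta_T^2\Big)^{1/2}\lesssim\Theta_n\|g\|_{H^s}.$$
By (15), this bounds the first sum in (17), and (14) follows. ∎
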